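# GLOBAL CONVERGENCE OF LEARNING WITH A PROBABILISTIC TEACHER

Claude

*Autonomous unpublished manuscript*

**Abstract** - A learner who acts as its own probabilistic teacher is studied. Every observation receives a label drawn from the current posterior distribution, and the label is never revised. For normal classes on the line with a known common variance, unknown means and unknown class probabilities, the scheme converges almost surely to the true mixture. The number of classes is arbitrary, and neither separation nor a good start is needed. Likewise, the EM algorithm finds the true mixture from every start with distinct means. Bayes risk consistent procedures requiring no outside teacher follow. In the plane, the statement about EM is shown to be false.

Pattern recognition · Unsupervised learning · Probabilistic teacher · Normal mixture · EM algorithm · Global convergence · Total positivity

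## 1. INTRODUCTION

The name probabilistic teacher has been given to two different things. Greblicki$^{(7)}$ studied an outside teacher who errs according to a known nonsingular matrix, and obtained Bayes risk consistent nonparametric procedures by inverting that matrix. In the earlier scheme of Agrawala,$^{(1)}$ see also Imai and Shimura,$^{(9)}$ there is no outside teacher: the learner draws each label from its own posterior distribution and treats it as true. We ask whether such a learner finds the true classes, and so becomes a teacher of the first kind.

Agrawala asserted convergence. The labels, however, do not come from the true model, so the usual consistency of Bayes estimates does not apply. The scheme is a stochastic approximation of the EM algorithm,$^{(4)}$ and the general theory of such algorithms, see Wu$^{(16)}$ and Cappé and Moulines,$^{(2)}$ gives only convergence to stationary points. Silverman$^{(15)}$ analysed the scheme for two known densities mixed in an unknown proportion.

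For EM, global convergence has been proved for two normal classes with equal probabilities,$^{(3,17)}$ and for two classes with symmetric means by Xu, Hsu and Maleki,$^{(18)}$ who found that estimating the class probabilities helps. Zhou et al.$^{(19)}$ treated a gradient version with well separated classes and surplus components. On the other hand, Jin et al.$^{(10)}$ showed that with three or more classes, whose probabilities are held at their true values, the likelihood can have bad local maxima even on the line.

We prove that on the line this obstacle disappears once the class probabilities are estimated together with the means. For any number of classes, both EM (Theorems 2 and 3) and the probabilistic teacher (Theorem 4) converge to the truth. To our knowledge no such result was available for three or more classes without a condition on their separation or on the start. Theorem 5 joins the two kinds of teacher, and Theorem 6 gives a counterexample in the plane.

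The count of zeros in Theorem 1 belongs to the theory of total positivity$^{(11)}$ and is, in substance, the sign-crossing argument which Lindsay and Roeder$^{(12)}$ used for diagnostics. The second-derivative test for splitting a class appears in Fukumizu et al.,$^{(6)}$ and the escape from an unstable point by means of noise follows the idea of Pemantle.$^{(13)}$ The main work below concerns classes which lose their weight, run off to infinity or merge.

## 2. PRELIMINARIES

Let the class $\omega$ take the values $1,\dots,M$ with probabilities $p_i>0$. Given $\omega=i$, let $X$ have density $\varphi(x-\mu_i)$, where $\varphi$ is the standard normal density and $\mu_1<\dots<\mu_M$. Only independent copies $X_1,X_2,\dots$ of $X$ are observed. For a probability measure $G$ put $m_G(x)=\int\varphi(x-\theta)\,dG(\theta)$. The density of $X$ is $f=m_{G^*}$, where $G^*=\sum p_i\delta_{\mu_i}$.

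The learner uses $K\ge M$ classes. A priori, their probabilities have a Dirichlet distribution with parameters $\alpha_j>0$ of sum $\alpha$. Their means are independent and normal, with arbitrary expectations $a_j$ and variances $1/\kappa_j$. If $N_j$ of the first $n$ observations, with sum $S_j$, carry the label $j$, put

$$w_j=\frac{N_j+\alpha_j}{n+\alpha},\qquad v_j=\frac1{N_j+\kappa_j},\qquad \theta_j=v_j(\kappa_ja_j+S_j).\tag{1}$$

The predictive density $g_j$ of class $j$ is normal with mean $\theta_j$ and variance $1+v_j$. The probabilistic teacher gives $X_{n+1}$ the label $\Theta_{n+1}=j$ with probability $\psi_j(X_{n+1})$, where

$$\psi_j=w_jg_j\Big/\sum_l w_lg_l.\tag{2}$$

The estimate of $G^*$ is $G_n=\sum w_j\delta_{\theta_j}$. The denominator in (2) is $m_{\tilde G_n}$, where $\tilde G_n=\sum w_jN(\theta_j,v_j)$.

Define

$$L(G)=\int f\log m_G\,dx,\qquad D_G(\theta)=\int\varphi(x-\theta)\frac{f(x)}{m_G(x)}\,dx .$$

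The only maximizer of $L$ is $G^*$. For $G=\sum w_j\delta_{\theta_j}$ let $\pi_j(x)=w_j\varphi(x-\theta_j)/m_G(x)$ and

$$u_j=\int\pi_jf\,dx=w_jD_G(\theta_j),\qquad b_j=\int(x-\theta_j)\pi_jf\,dx=w_jD_G'(\theta_j).$$

The same integrals with $\psi_j$ in place of $\pi_j$ are denoted by $\tilde u_j$ and $\tilde b_j$.

The population EM algorithm uses the fractional labels $\pi_j$. Its step is

$$w_j^+=u_j,\qquad \theta_j^+=\theta_j+b_j/u_j=T_G(\theta_j),\qquad T_G(\theta)=\theta+(\log D_G)'(\theta).\tag{3}$$

Its iterates are also written $G_n$. For them we set $v_j=0$, so that the tildes can be dropped. For any new values $w_j^+,\theta_j^+$, Jensen's inequality with weights $\pi_j(x)$ gives

$$L(G^+)-L(G)\ge\sum_j\Big[u_j\log\frac{w_j^+}{w_j}+b_j(\theta_j^+-\theta_j)-\frac{u_j}2(\theta_j^+-\theta_j)^2\Big].\tag{4}$$

Convergence of measures is always weak convergence. The letters $c,C$ denote positive constants depending only on $f$, $K$ and the prior. The set $\mathcal G=\{G:\int\theta^2dG\le EX^2+1\}$ is compact. Each $G\in\mathcal G$ has at least half of its mass in a fixed interval, so

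$$c\,\varphi(x)e^{-C|x|}\le m_G(x)\le1,\qquad f(x)\le f(x)/m_G(x)\le Ce^{C|x|}.\tag{5}$$

By dominated convergence, $L$ is continuous on $\mathcal G$, and $D_G(\theta)$ and its derivatives are jointly continuous in $(G,\theta)$.

**Definition**

A finitely supported $G\in\mathcal G$ is stationary if $D_G=1$ and $D_G'=0$ at each of its atoms. The set of stationary measures other than $G^*$ is denoted by $\mathcal S$.

## 3. CONSISTENCY OF LEARNING WITH FRACTIONAL LABELS

**Theorem 1**

Let $G\in\mathcal S$ have $k$ atoms. Then $k<M$, the atoms lie in $(\mu_1,\mu_M)$, $D_G''>0$ at each atom, and $D_G>1$ everywhere else.

*Proof.* We use the rule of signs: if a nonzero signed measure $\nu$ changes sign $r$ times, then $\int e^{ty}d\nu(y)$ has at most $r$ real zeros, counted with multiplicity. Indeed, choose $y_1,\dots,y_r$ so that $\prod(y-y_i)\,d\nu$ is nonzero and of one sign. Applying $\prod(d/dt-y_i)$ gives a function without zeros, and by Rolle's theorem each factor removes at most one zero.

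Let $G^*-G$ change sign $r$ times. It has at most $k$ negative atoms, so $r\le2k$. Since

$$f(x)-m_G(x)=\varphi(x)\int e^{x\theta}e^{-\theta^2/2}\,d(G^*-G)(\theta),$$

$$D_G(\theta)-1=e^{-\theta^2/2}\int e^{\theta x}\varphi(x)\frac{f(x)-m_G(x)}{m_G(x)}\,dx,$$

two applications of the rule show that $D_G-1$ has at most $r$ zeros. Stationarity supplies $2k$ zeros.

Thus $r=2k$, and the signs of $G^*-G$ form the pattern $+,-,+,\dots,-,+$ with $k$ single negative atoms. This proves the first two assertions. Moreover, the zeros of $D_G-1$ at the atoms are exactly double and there are no others, so $D_G-1$ does not change sign. Its sign is positive because $\int D_G\,dG^*=\int f^2/m_G>1$. ∎

**Lemma 1**

The set $\mathcal S$ is compact, and the support of $G$ depends continuously on $G\in\mathcal S$ in the Hausdorff metric. There are $\lambda,\rho,\delta\in(0,1)$ such that, for every $G\in\mathcal S$:

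(i) for each atom $z$, the interval $[z-6\rho,z+6\rho]$ lies in $[\mu_1,\mu_M]$ and contains no other atom, and on it $D_G''\ge(\log D_G)''\ge2\lambda$;

(ii) $D_G\ge1+\delta$ at all points whose distance from the support is at least $\rho/2$.

*Proof.* A limit of members of $\mathcal S$ has fewer than $M$ atoms, each a limit of atoms. It is therefore stationary and different from $G^*$. Conversely, a limit of atoms is a zero of $D_G-1$ for the limit $G$, hence an atom by Theorem 1. This proves compactness and continuity.

The pairs $(G,z)$, with $z$ an atom of $G$, form a compact set on which $(\log D_G)''(z)>0$ and $\mu_1<z<\mu_M$. Together with $D_G\ge1$ this gives (i). It follows that $f/m_G\ge ce^{c|x|}$, so $D_G(\theta)\to\infty$ as $|\theta|\to\infty$, uniformly on $\mathcal S$. Compactness now gives (ii). ∎

Consider a sequence $G_n\in\mathcal G$ all of whose limit points lie in $\mathcal S$. Let $H_n$ be a nearest member of $\mathcal S$, in a metric for weak convergence, and let $d_j(n)$ be the distance from $\theta_j$ to the support of $H_n$. We call class $j$ *outer* if $d_j(n)\ge\rho/2$ for all large $n$, and *inner* if $d_j(n)\le\rho$ for all large $n$.

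The next lemma says that the outer classes together gain weight, even if their means are unbounded.

**Lemma 2**

Let each class be inner or outer, and let the set $O$ of outer classes be nonempty. Suppose that all $v_j\to0$ and that, for some $A<\infty$ and all large $n$, we have $\tilde G_n\in\mathcal G$ and

$$w_je^{s\theta_j}\le A(1+s^2)Ee^{sX}\quad\text{for all }j\text{ and all integers }s,\tag{6}$$

$$w_jg_j(x)\le A\varphi(x-\theta_j)\quad\text{for all }j\text{ and }|x|\le\max_l|\theta_l|.\tag{7}$$

Then, for all large $n$,

$$\sum_{j\in O}\tilde u_j\ge(1+\delta/2)\sum_{j\in O}w_j.\tag{8}$$

*Proof.* Otherwise take a subsequence on which (8) fails, $G_n\to G\in\mathcal S$, each $\theta_j$ converges in $[-\infty,\infty]$, and $w_j/\sum_{l\in O}w_l\to\beta_j$ for $j\in O$. If $j\in O$ and $\theta_j$ has a finite limit $\theta$, then $\tilde u_j/w_j\to D_G(\theta)\ge1+\delta$. Hence some $j\in O$ has $\beta_j>0$ and $|\theta_j|\to\infty$, say $\theta_j\to+\infty$.

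Put $y=\theta_j-\mu_M$. Taking $s=\lfloor y\rfloor$ in (6) and using $Ee^{sX}\le e^{s\mu_M+s^2/2}$, we get $w_j\le CAy^2e^{-y^2/2}$. On the interval $I=[\theta_j-2,\theta_j-1]$ we have $f\ge ce^{-(y-1)^2/2}$ and $g_j\ge c$. Thus $f/w_j\to\infty$ uniformly on $I$.

Let $m_0=\sum_{l\notin O}w_lg_l$. Inner means are at most $\mu_M-5\rho$, so (7) gives $m_0(x)\le KA\varphi(x-\mu_M+5\rho)$ on $I$. Thus also $f/m_0\to\infty$ uniformly on $I$. Consequently

$$\frac1{w_j}\sum_{l\in O}\tilde u_l\ge\int_I\frac{fg_j}{w_jg_j+m_0}\,dx\ge\frac12\int_I\min\Big(\frac f{w_j},\frac{g_jf}{m_0}\Big)dx\to\infty .$$

As $\beta_j>0$, this contradicts the failure of (8). ∎

**Theorem 2**

If the population EM algorithm starts from any $K\ge M$ distinct means and any positive weights, then $G_n\to G^*$.

*Proof.* Each new mean is the mean of $x$ under the density $\pi_jf/u_j$. By Jensen's inequality, after the first step $G_n\in\mathcal G$ and (6) holds with $A=1$. Condition (7) is trivial. By (4),

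$$L(G_{n+1})-L(G_n)\ge\sum_j w_j^+\log\frac{w_j^+}{w_j}+\frac12\sum_j w_j^+(\theta_j^+-\theta_j)^2 .$$

Both sums are nonnegative. Hence $L(G_n)$ converges and both sums tend to zero. It follows that the distance between $G_n$ and $G_{n+1}$ tends to zero, and that all limit points are stationary and have the same value of $L$. If $G_n\not\to G^*$, they therefore all lie in $\mathcal S$. Assume this.

The derivative $T_G'(\theta)$ is the variance of the density proportional to $\varphi(x-\theta)f(x)/m_G(x)$. So $T_G$ is strictly increasing, and the means remain distinct. By Lemma 1, for large $n$ and each atom $z$ of $H_n$,

$$T_{G_n}(z+\rho)\ge z+\rho+\lambda\rho,\qquad T_{G_n}(z-\rho)\le z-\rho-\lambda\rho .$$

The atoms of $H_{n+1}$ differ from those of $H_n$ by $o(1)$. Hence, from some step on, no mean enters the $\rho$-neighborhood of an atom from outside. Each class is therefore outer or stays within $\rho$ of one slowly moving atom.

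By Lemma 2, the total weight of the outer classes, if there were any, would be multiplied by at least $1+\delta/2$ at every late step. So there are none. Since $H_n$ has fewer than $K$ atoms, two classes stay with the same atom. Between their means $T_{G_n}'\ge1+\lambda$. Their nonzero distance thus grows geometrically while remaining at most $2\rho$, which is impossible. ∎

For $K=M$, the convergence $G_n\to G^*$ places the parameter vector near one of the permutations of the true vector. Since the steps tend to zero, this permutation is eventually constant. The same remark will apply to Theorem 4.

The ordinary EM algorithm is (3) with $f\,dx$ replaced by the empirical distribution of $X_1,\dots,X_n$.

**Theorem 3**

Let $K=M$, and fix any start with distinct means and positive weights. Almost surely, for all large $n$, the ordinary EM algorithm converges. Up to the numbering of the classes, its limit is a strongly consistent and asymptotically efficient estimate of all $p_i$ and $\mu_i$.

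*Proof.* Let $F$ and $F_n$ be the population and sample EM maps. By the uniform law of large numbers, almost surely $F_n\to F$ together with first derivatives, uniformly on compact sets of parameters with positive weights.

At the true vector reached in Theorem 2, the derivative of $F$ is $I-I_c^{-1}I_o$, where $I_c$ and $I_o\le I_c$ are the information matrices of labelled and unlabelled observations.$^{(4)}$ The matrix $I_o$ is positive definite because the functions $\varphi(x-\mu_i)$ and $\varphi'(x-\mu_i)$ are linearly independent. So $F$ is a contraction, in the norm defined by $I_c$, on every sufficiently small ball about that vector.

For large $n$, $F_n$ also contracts such a ball into itself. A fixed number of steps of $F$, and hence of $F_n$, takes the start into the ball. The iterates of $F_n$ therefore converge to a root of the likelihood equations in it. The ball is arbitrarily small, which gives consistency. A consistent root in a regular model with nonsingular information is asymptotically efficient. ∎

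## 4. CONSISTENCY OF LEARNING WITH RANDOM LABELS

**Theorem 4**

For every $K\ge M$ and every choice of the prior parameters, the probabilistic teacher (1), (2) satisfies $G_n\to G^*$ almost surely.

We write $E_n$ for conditional expectation given the first $n$ observations and labels, and $\Delta$ for the increment from $n$ to $n+1$. Besides martingale convergence and Lévy's zero-one law, we use three standard facts.$^{(8,14)}$

- If the conditional probabilities of a sequence of adapted events have an infinite sum, the number of events that occur is almost surely asymptotic to that sum (Lévy).
- If $V_n,A_n,B_n\ge0$ are adapted, $E_nV_{n+1}\le V_n-A_n+B_n$ and $\sum B_n<\infty$ almost surely, then almost surely $V_n$ converges and $\sum A_n<\infty$ (Robbins and Siegmund).
- Martingale differences satisfy $E(\sum\xi_k)^4\le CE(\sum E_k\xi_k^2)^2+C\sum E\xi_k^4$ (Rosenthal).

*Proof.* All asymptotic statements hold almost surely.

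*Step 1. Elementary bounds.* By (5), label $j$ has conditional probability $\tilde u_j\ge w_j\int g_jf$. If $N_j$ stayed bounded, these probabilities would eventually exceed a positive multiple of $1/n$, contrary to Lévy's theorem. So all $N_j\to\infty$ and $v_j\to0$. Note also that $c/n\le w_jv_j\le C/n$.

Each $\theta_j$ is a weighted average of $a_j$ and of observations. Hence, for large $n$,

$$\max_j|\theta_j|\le2\sqrt{\log n}.\tag{9}$$

By Jensen's inequality and the law of large numbers, also $G_n,\tilde G_n\in\mathcal G$ for large $n$. The estimates of Steps 2 and 3 are made at times when these inclusions hold.

By the maximal inequality for averages, $\sup_n n^{-1}\sum_{k\le n}e^{sX_k}$ exceeds $(1+s^2)Ee^{sX}$ with probability at most $1/(1+s^2)$. The Borel-Cantelli lemma and Jensen's inequality therefore give (6), with a finite random $A$.

By (9), $g_j(x)\le n^{8v_j}\varphi(x-\theta_j)$ in the range of (7). If $v_j\le1/\log n$, the factor $n^{8v_j}$ is at most $e^8$. Otherwise $w_j\le C(\log n)/n$, while eventually $n^{8v_j}\le\sqrt n$. This proves (7).

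Finally, differentiating with respect to the variance gives

$$|g_j(x)-\varphi(x-\theta_j)|\le Cv_je^{-c(x-\theta_j)^2}.\tag{10}$$

*Step 2. All limit points are stationary.* Let $B_n$ stand for any quantity of the form $C\exp(C\max_l|\theta_l|)$. By (9), $B_n=n^{o(1)}$. Put $\tilde c_j=\int(x-\theta_j)^2\psi_jf\,dx$. By (5), each of $u_j,|b_j|,\tilde u_j,|\tilde b_j|,\tilde c_j$ is at most $w_jB_n$. Moreover,

$$|\psi_j(x)-\pi_j(x)|\le\frac2{m_{G_n}(x)}\sum_lw_l|g_l(x)-\varphi(x-\theta_l)|,$$

so (5) and (10) yield $|\tilde u_j-u_j|+|\tilde b_j-b_j|\le B_n/n$.

Put $t=n+\alpha$. If the next label is $j$, all weights are multiplied by $t/(t+1)$, and $w_j$ is further multiplied by $1+1/(tw_j)$. Also

$$\Delta\theta_j=v_j^+(X_{n+1}-\theta_j),\qquad v_j^+=\frac1{N_j+\kappa_j+1}=\frac1{tw_j}+O\Big(\frac1{t^2w_j^2}\Big).$$

Taking conditional expectations in (4), we obtain

$$E_n\Delta L(G_n)\ge\frac1t\Big(\sum_j\frac{u_j\tilde u_j+b_j\tilde b_j}{w_j}-1\Big)-C\sum_j\frac{u_j\tilde u_j+|b_j\tilde b_j|+u_j\tilde c_j}{t^2w_j^2}\ge\frac{J(G_n)}t-\frac{B_n}{n^2},$$

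where $J(G)=\int[(D_G-1)^2+(D_G')^2]\,dG$. The finitely many exceptional times contribute only finite error terms. By the Robbins-Siegmund theorem applied to $L(G^*)-L(G_n)$, the sequence $L(G_n)$ converges and

$$\sum_nJ(G_n)/n<\infty.\tag{11}$$

Let $z_j=(\kappa_ja_j+S_j)/t=w_j\theta_j+O(|\theta_j|/n)$. Then

$$E_n\Delta w_j=\frac{\tilde u_j-w_j}{t+1},\qquad E_n\Delta z_j=\frac{\tilde b_j+\theta_j\tilde u_j-z_j}{t+1}.$$

Since $w_j\theta_j^2\le C$, both are at most $C\sqrt{J(G_n)}/n+B_n/n^2$ in absolute value. The conditional variances are at most $C/n^2$, so the martingale parts converge. By (11) and the Cauchy-Schwarz inequality, the oscillations of $w_j$ and $z_j$ between times $n$ and $2n$ tend to zero. Therefore

$$G_n\to G\text{ along a subsequence}\ \Longrightarrow\ G_k\to G\text{ uniformly for }n\le k\le2n.\tag{12}$$

As $J$ is lower semicontinuous, (11) and (12) give $J(G)=0$. So every limit point is stationary.

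Since $L(G_n)$ converges, either $G_n\to G^*$ or all limit points lie in $\mathcal S$. Call the latter event $\mathcal B$. We must show that it has probability zero.

*Step 3. On $\mathcal B$ each class is inner or outer.* We have $\tilde u_j\ge w_j\int g_jf\ge cw_je^{-C\theta_j^2}$. By (5), for a sufficiently large constant $C'$ the part of $\tilde c_j$ coming from $|x-\theta_j|>C'(1+|\theta_j|)$ is smaller than this. Hence $\tilde c_j\le C(1+\theta_j^2)\tilde u_j$, and

$$E_n(\Delta\theta_j)^2\le C(1+\theta_j^2)\,\tilde u_j(v_j^+)^2 .$$

The sum over time of $\tilde u_j(v_j^+)^2$ has expectation at most $\sum_{N\ge1}(N+\kappa_j)^{-2}<\infty$. Thus

$$\Delta\theta_j=o(1+|\theta_j|),\tag{13}$$

and the series of $\Delta\theta_j-E_n\Delta\theta_j$, taken over the times at which $\theta_j\in[\mu_1,\mu_M]$, converges. At those times (10) gives

$$E_n\Delta\theta_j=v_j^+\tilde b_j=\frac{D'_{\tilde G_n}(\theta_j)+O(v_j)}n.\tag{14}$$

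Suppose that class $j$ is neither inner nor outer. By (12), (13) and Lemma 1, there are arbitrarily late times $n<n'$ with $d_j(n)=\rho+o(1)$, $d_j(n')<\rho/2$, and $\rho/2\le d_j\le\rho$ strictly between them. Pass to a subsequence on which $G_n\to G$, and put $n''=\min(n',2n)$.

Between $n$ and $n''$ the mean $\theta_j$ stays on one side of one atom of $G$. By (14) and Lemma 1(i), its drift at time $k$ points away from this atom and is at least $\lambda\rho/(2k)$. The martingale part contributes $o(1)$. So

$$d_j(n'')\ge\rho+\tfrac12\lambda\rho\log(n''/n)-o(1).$$

This is impossible both for $n''=n'$ and for $n''=2n<n'$.

*Step 4. On $\mathcal B$ no class is outer.* Otherwise let $A_n$ be the sum of $\sum_{j\in O}\tilde u_j$ over all times before $n$. By Lévy's theorem, applied to each of the finitely many possible sets $O$, we have $A_n\sim\sum_{j\in O}N_j$. Lemma 2 then gives $A_{n+1}-A_n\ge(1+\delta/4)A_n/n$ for large $n$. Hence $A_n/n\to\infty$, although $A_n\le n$.

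So on $\mathcal B$ all classes are inner. The distance between two means is then at most $2\rho$ or more than $4\rho$, and by (13) it eventually stays in one of these ranges. As $H_n$ has fewer than $K$ atoms, some fixed pair $i\ne j$ eventually shares an atom. For this pair the event

$$U_n=\{\tilde G_n\in\mathcal G;\ \ \theta_i,\theta_j\in[\mu_1,\mu_M];\ \ D''_{\tilde G_n}\ge\lambda\text{ between }\theta_i\text{ and }\theta_j\}$$

holds for all large $n$.

*Step 5. For each pair, $U_n$ fails infinitely often.* Put $Y_n=\theta_i-\theta_j$ and $V_n=v_i+v_j$. The sequence $V_n$ decreases to zero. On $U_n$, (14) and the mean value theorem give

$$Y_{n+1}=(1+\lambda_n/n)Y_n+\beta_n+\xi_n .$$

Here $\lambda_n\in[\lambda,C]$ and $\beta_n$ are determined at time $n$, and

$$|\beta_n|\le CV_n/n,\quad E_n\xi_n=0,\quad cV_n/n\le E_n\xi_n^2\le CV_n/n,\quad E_n\xi_n^4\le CV_n^3/n.$$

The upper bounds follow from (5). For the lower bound, condition on the label: each $l\in\{i,j\}$ contributes at least $(v_l^+)^2w_l\min_z\int(x-z)^2g_lf\,dx\ge cv_l/n$.

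Fix $n$ and work conditionally on the past at that time. Let $\tau$ be the first $k\ge n$ at which $U_k$ fails. For $n\le k\le\tau$ put

$$\Lambda_k=\prod_{n\le l<k}(1+\lambda_l/l)\ge(k/n)^\lambda,\qquad\text{and let}\qquad Z=\sum_{n\le k<\tau}\xi_k/\Lambda_{k+1}.$$

Then $E_nZ=0$, and Rosenthal's inequality gives $E_nZ^4\le CV_n^2$. On $\{\tau=\infty\}$ the sequence $Y_k$ is bounded, so $Y_k/\Lambda_k\to0$ and

$$|Y_n+Z|\le\sum_{k\ge n}|\beta_k|/\Lambda_{k+1}\le CV_n.\tag{15}$$

Suppose that $P_n\{\tau=\infty\}\ge1/2$, and choose $l\in\{i,j\}$ with $v_l\ge V_n/2$ at time $n$. At time $k<\tau$, the number $1/v_l$ increases by one with probability at most $C/(kv_l)$. Its expectation at time $\min(2n,\tau)$ is therefore at most $C/V_n$. By Markov's inequality, with probability at least $1/4$ both $\tau=\infty$ and $V_{2n}\ge cV_n$. As $\Lambda_k\le C$ up to time $2n$, it follows that $E_nZ^2\ge cV_n$. Thus

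$$E_n(Y_n+Z)^2\ge Y_n^2+cV_n,\qquad E_n(Y_n+Z)^4\le C(Y_n^2+V_n)^2 .$$

By the Paley-Zygmund inequality, $|Y_n+Z|\ge c\sqrt{V_n}$ with probability at least $c$. For small $V_n$ this is incompatible with (15).

In either case, then, $P_n\{\tau=\infty\}\le1-c$ whenever $V_n$ is small. Hence, for fixed $k_0$, the conditional probability at time $n$ that all $U_k$, $k\ge k_0$, occur is eventually at most $1-c$. By Lévy's zero-one law this event has probability zero. By Step 4, so has $\mathcal B$. ∎

## 5. PATTERN RECOGNITION PROCEDURES

Theorem 4 lets a single feature serve as the teacher for all the others. Let the pattern be $(X,Z)$, with $X$ as before and $Z\in R^d$. Assume that $X$ and $Z$ are independent given the class. The class densities $h_i$ of $Z$ are arbitrary and unknown.

Run the probabilistic teacher on $X_1,X_2,\dots$ with $K=M$. Take a density $W$ on $R^d$ and numbers $r_n\to0$ with $nr_n^d\to\infty$. Put

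$$\hat h_j(z)=\frac1{nr_n^d}\sum_{k\le n,\ \Theta_k=j}W\Big(\frac{z-Z_k}{r_n}\Big),\qquad \hat p_{ij}=\int\pi_i(x)\varphi(x-\theta_j)\,dx .$$

Let $[\hat q_{ij}]$ be the inverse of $[\hat p_{ij}]$ when it exists, and the identity otherwise. The procedure assigns $(x,z)$ to a class $i$ maximizing

$$\varphi(x-\theta_i)\sum_{j=1}^M\hat q_{ij}\hat h_j(z).\tag{16}$$

The sum is Greblicki's kernel discriminant,$^{(7)}$ except that the learner supplies both the labels and the matrix.

**Theorem 5**

Almost surely, after one renumbering of the classes, the probability of misclassification of procedure (16) converges to the Bayes risk.

*Proof.* Generate each label from an independent uniform variable by inverting the distribution function. Use the same variable to draw an ideal label $\Theta_k^*$ with the true posterior probabilities $p_i\varphi(X_k-\mu_i)/f(X_k)$. Do this for each of the finitely many numberings of the classes, and keep the one given by Theorem 4.

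The conditional probability that $\Theta_k\ne\Theta_k^*$ tends to zero, and so does the proportion of such $k$. Replacing the labels by the ideal ones thus changes $\hat h_j$ by $o(1)$ in $L_1$.

Given the class, the ideal label is independent of $Z$. Its error matrix has entries

$$p_{ij}=p_i\int\frac{\varphi(x-\mu_i)\varphi(x-\mu_j)}{f(x)}\,dx .$$

This is a positive diagonal matrix times the Gram matrix of linearly independent functions, so it is nonsingular. By Theorem 4, $\hat p_{ij}\to p_{ij}$.

Under the stated conditions on $r_n$, kernel estimates from independent labelled observations are strongly consistent in $L_1$ for all densities.$^{(5)}$ Hence $\hat h_j\to\sum_lp_{jl}p_lh_l$ in $L_1$, and (16) converges in $L_1$ to $p_i\varphi(x-\mu_i)h_i(z)$. The excess risk is at most the sum of these $M$ errors in $L_1$. ∎

Some renumbering is unavoidable when no true label is ever seen. Theorem 5 applies, in particular, to normal classes in any dimension with distinct means and a known common nonsingular covariance matrix. After whitening, take for $X$ the projection on a random direction and for $Z$ the orthogonal component. The projected means are distinct with probability one.

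## 6. LIMITS OF GENERALIZATION

By the example of Jin et al.,$^{(10)}$ Theorem 2 fails if the class probabilities are fixed in advance. We show that it also fails if EM is run directly in the plane, however many classes are used. In this section $\varphi$ is the standard bivariate normal density.

**Theorem 6**

There is a mixture of finitely many, say $M$, normal densities in $R^2$ with unit covariance matrix such that, for every $K\ge M$, the function $L$ of $K$ free weights and means has a local maximum which is not global. From a nonempty open set of starts, population EM does not converge to $G^*$.

*Proof.* Say that a function is singular on a set if it vanishes there together with its gradient. The quintic

$$q(x,y)=(x^2+y^2-x^3)\big(25(x-1)^2-4y^2\big)$$

is singular on $S=\{(0,0),(1,0),(5,\pm10),(5/4,\pm5/8)\}$, and $\nabla^2q(0)=50I$.

No nonzero polynomial of degree at most four is singular on $S$. Indeed, it would have six zeros on each of the lines $2y=\pm5(x-1)$, and so be divisible by their product. The quotient would be singular at the origin, hence a quadratic form, and would vanish in four distinct directions.

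Let $G$ be uniform on $sS$, with $s>0$ small, and put $m=m_G$. For $u\in L_2(m)$ write $\hat u=\varphi*u$. Let $\mathcal H$ be the closed subspace of those $u$ for which $\hat u$ is singular on $sS$, and let $\Pi$ be the orthogonal projection on $\mathcal H$. Let $B(\mu)$ be the Hessian at the origin of $\varphi*\Pi(\varphi(\cdot-\mu)/m)$.

We claim that, for small $s$, some convex combination of the matrices $B(\mu)$ is negative definite. Otherwise, for a sequence $s\to0$, separation gives a positive semidefinite matrix $A$ of trace one with $\operatorname{tr}(AB(\mu))\ge0$ for all $\mu$. Let $u_A\in\mathcal H$ represent the functional $u\mapsto\operatorname{tr}(A\nabla^2\hat u(0))$ on $\mathcal H$. Then

$$\hat u_A(\mu)=\langle\varphi(\cdot-\mu)/m,\,u_A\rangle=\operatorname{tr}(AB(\mu))\ge0 .$$

The polynomial $s^5q(\theta/s)$ has bounded coefficients. It therefore equals $\hat u$ for a polynomial $u\in\mathcal H$ of bounded norm, and the functional takes the value $50s^3$ at $u$. So $\|u_A\|\ge cs^3$, where here and in the next paragraph the constants do not depend on $s$. The function $h=\hat u_A/\|u_A\|$ thus satisfies $\operatorname{tr}(A\nabla^2h(0))\ge cs^3$.

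By the Cauchy-Schwarz inequality, the derivatives of $h$ up to order six are bounded on the unit disc. Hence, in $C^2$ on bounded sets,

$$s^{-5}h(s\theta)=P_s(\theta)+Q_s(\theta)+O(s),$$

where $\deg P_s\le4$ and $Q_s$ is a homogeneous quintic with bounded coefficients. The left side is singular on $S$, and a quartic is determined by its values and gradients on $S$, so $P_s$ is bounded too. A subsequence converges to a nonzero, nonnegative polynomial of degree at most five which is singular on $S$. Being nonnegative, it has degree at most four. This contradiction proves the claim.

Fix such an $s$ and a finitely supported probability measure $H$ for which $\int B\,dH$ is negative definite. Take $G^*=(1-\varepsilon)G+\varepsilon H$. For $\varepsilon=0$, the measure $G$ is a nondegenerate maximum of $L$ among six-atom measures, because its information matrix is positive definite. The implicit function theorem gives nondegenerate local maxima $G_\varepsilon$ for small $\varepsilon$.

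Let $\dot m$ be the derivative of $m_{G_\varepsilon}$ at $\varepsilon=0$. In $C^2$ on bounded sets,

$$D_{G_\varepsilon}=1+\varepsilon\hat u+O(\varepsilon^2),\qquad u=m_H/m-1-\dot m/m .$$

Stationarity of $G_\varepsilon$ gives $u\in\mathcal H$, whereas $1$ and $\dot m/m$ are orthogonal to $\mathcal H$. So $u=\Pi(m_H/m)$. For a small fixed $\varepsilon>0$, the Hessian of $D_{G_\varepsilon}$ is therefore negative definite at the atom $z$ near the origin. In particular $G_\varepsilon\ne G^*$.

Now place one class near each of the other five atoms, and the remaining $K-5$ in a small closed disc $U$ about $z$. For such a mixture $G'$, let $\bar G$ be obtained by merging the latter classes at their weighted mean, and let $\sigma^2$ be the weighted mean square distance of their means from it. If $\bar G$ lies in a small fixed neighborhood $\mathcal N$ of $G_\varepsilon$, then $D_{\bar G}$ is strongly concave on $U$. Concavity of the logarithm gives

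$$L(G')\le L(\bar G)+\int D_{\bar G}\,d(G'-\bar G)\le L(G_\varepsilon)-c\|\bar G-G_\varepsilon\|^2-c\sigma^2,\tag{17}$$

the norm being that of the parameter vectors. This proves the first assertion.

The derivative of $T_{G_\varepsilon}$ at $z$ is $I+\nabla^2D_{G_\varepsilon}(z)$. It is a covariance matrix, so its eigenvalues lie in $(0,1)$. For $U$ small enough, $T_{G'}$ thus maps $U$ into itself for all $G'$ close to $G_\varepsilon$.

Consider the mixtures just described which have $\bar G\in\mathcal N$ and $L(G')>L(G_\varepsilon)-\gamma$. For small $\gamma$, (17) makes all of them, and hence their EM images, as close to $G_\varepsilon$ as we please. EM does not decrease $L$, so it maps this set into itself. The set has nonempty interior, and on it $L\le L(G_\varepsilon)<L(G^*)$. ∎

## 7. CONCLUSIONS

On the line, a wrong stationary mixture always leaves one of the learner's classes to spare. The spare class is repelled by the occupied means and gains weight everywhere else. For this reason neither EM nor the probabilistic teacher can settle on a wrong answer when the class probabilities are free. The labels produced in this way are good enough to train a nonparametric procedure on the remaining features.

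The results assume a known common variance and give no bound on the time needed to leave a wrong stationary mixture. Theorem 6 concerns the likelihood and EM; we have not proved its counterpart for random labels.

## SUMMARY

Unsupervised learning of normal classes on the line with a known common variance is examined. A learner who labels each observation at random, according to its current posterior distribution, is proved to recover all means and class probabilities almost surely. EM is proved to converge globally in the same model and to have open sets of bad starts in the plane. Inverting the error matrix of the learner's own labels gives Bayes risk consistent procedures for multivariate patterns.
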